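\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{enumitem}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{clm}[thm]{Claim}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{question}[thm]{Question}
\newtheorem*{defn}{Definition}
\newtheorem*{rem}{Remark}
\newtheorem*{restatemain}{Theorem \ref{thm:main}}
\newtheorem*{restatefew}{Theorem \ref{thm:few}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\mbs}{\boldsymbol}
\newcommand{\MMS}{\mathrm{MMS}}
\DeclareMathOperator{\high}{high}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\second}{second}

\title{\bf Thirty-Eight Dollars Each Eliminates Envy\\ in Large Markets with Monotone Valuations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose $m$ indivisible items are divided among $n$ agents whose marginal values lie between zero and one dollar. Brustle et al.\ proved that a subsidy of one dollar per agent achieves envy-freeness if the valuations are additive. For general monotone valuations the best known bound is $2+5\log_2 n$ dollars per agent. We prove that in \emph{large markets} $38$ dollars per agent suffice, for monotone valuations and any number of agents. Largeness is a deterministic condition, saying roughly that items are small compared with fair shares and that no agent is satiated. It holds, for example, if all marginal values lie in $[\delta,1]$ and $m\ge 25n^5/\delta^2$. The bound is optimal up to the constant; its proof is topological and gives no efficient algorithm. We also show, with no largeness assumption, that a \emph{total} subsidy of $O(n\log(2+m/n))$ is achievable in polynomial time with a valuation oracle. This improves on the known total of $O(n\log n)$ when $m=n^{1+o(1)}$.
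\end{abstract}

\section{Introduction}

A set of $m$ indivisible items is to be shared among $n$ agents so that nobody prefers another agent's share to her own. With items alone this is often impossible. Following Maskin~\cite{Mas87} and Halpern and Shah~\cite{HS19}, we therefore let an outside party add money. Values are scaled so that no item raises the value of a bundle by more than one dollar. How much must each agent be paid?

Brustle, Dippel, Narayan, Suzuki and Vetta~\cite{BDNSV20} proved that one dollar each is enough when the valuations are additive. For arbitrary monotone valuations they obtained $2(n-1)$ dollars each. The second bound has since been reduced several times, but every known version of it grows with $n$.

Our main result carries the constant guarantee from additive to arbitrary monotone valuations, provided that the market is large. In a large market a fair share is worth many items, and is worth noticeably more than a much smaller share. No restriction is placed on which items are substitutes or complements, nothing is random, and $n$ is arbitrary. In such a market, all the items can be allocated without envy using at most $38$ dollars per agent.

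We also treat the opposite regime, in which there are few items per agent. There we reduce the best known bound on the total subsidy, by replacing the factor $\log n$ with $\log(2+m/n)$.

\subsection{Related Work}

Halpern and Shah~\cite{HS19} characterized the allocations that money can make envy-free, and conjectured the total bound of $n-1$ dollars for additive valuations that was proved in~\cite{BDNSV20}. One dollar per agent is now also known to suffice for additive mixtures of goods and chores~\cite{LMS26}, for matroid rank functions~\cite{GIK24}, for marginal values in $\{0,1\}$~\cite{BKNS22}, and for monotone valuations on multigraphs~\cite{LSSX25}.

For general monotone valuations, Kawase et al.~\cite{KMSTY24} lowered the bound per agent to $n-\frac32$ for $n\ge3$. Dupr\'e la Tour and Fujii~\cite{DF25} obtained $O(\sqrt{n\log n})$ when $n$ is a prime power, and Dupr\'e la Tour and Suzuki~\cite{DS26} obtained it for all $n$. The best current bound, and the work closest to ours, is due to Dupr\'e la Tour, Mackenzie and Suzuki~\cite{DMS26}. Their polynomial-time algorithm pays each agent at most $2+5\log_2n$ dollars, and so $O(n\log n)$ in total. They leave the following open.

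\begin{question}\label{q:constant}
\cite{DMS26} Does a constant subsidy per agent suffice for monotone valuations?
\end{question}

Markets with many items have been studied extensively under random valuations, both without money~\cite{MS18,BHPV23,Man26} and with it~\cite{Wu26}. Those results hold with high probability, whereas ours holds for every large market.

Our topological setting is the configuration space for necklace splitting, which goes back to Alon~\cite{Alon87}; see also~\cite{Mat03,JPZ21}. It was applied to non-additive valuations of indivisible items in~\cite{DF25,HMMS25}. Those papers make all bundles nearly equal for all agents, which cannot be done with error $o(\sqrt n)$ in general (see the discussion in~\cite{DMS26}). We require near-equality for only two agents. We also need a continuous extension of several valuations whose values are witnessed by one actual bundle. A related need arises in~\cite{BFD26}, where a different extension is used.

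\subsection{Our Results}

Let $\Delta_i\le1$ be the largest marginal value that agent $i$ has for any item. Her \emph{minimax share} $\mu_i$ is what she is sure to get by choosing first from $n$ bundles formed by an adversary. Her \emph{maximin share} $\MMS_i^K$ is what she can secure by forming $K$ bundles and choosing last~\cite{Bud11}. That is,
\[
\mu_i=\min_{(B_1,\dots,B_n)}\ \max_j v_i(B_j),\qquad
\MMS_i^K=\max_{(B_1,\dots,B_K)}\ \min_j v_i(B_j),
\]
where the bundles range over partitions of the items.

\begin{defn}
A market is \emph{large} if there is an integer $K\ge1$ such that
\begin{equation}\label{eq:large}
\mu_i\ \ge\ \MMS_i^K+3n^3K\Delta_i\qquad\text{for every agent }i.
\end{equation}
\end{defn}

In words, an $n$th of the market beats a $K$th of the market by $3n^3K$ items. Sections~\ref{s:extension} to~\ref{s:bound} answer Question~\ref{q:constant} for such markets.

\begin{thm}\label{thm:main}
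In a large market with monotone valuations, some allocation of all the items is made envy-free by paying each agent at most $38$ dollars.
\end{thm}

The following special cases are easier to recognize.

\begin{cor}\label{cor:large}
For monotone valuations, $38$ dollars per agent suffice in each of these cases.
\begin{enumerate}[noitemsep,label=(\alph*)]
\item $\mu_i\ge5\Delta_i\sqrt{n^3m}$ for every agent $i$.
\item All marginal values lie in $[\delta,1]$ for some $\delta>0$, and $m\ge25n^5/\delta^2$.
\item Every agent $i$ is subadditive and values the set of all items at $5\Delta_i\sqrt{n^5m}$ or more.
\end{enumerate}
\end{cor}

Money remains necessary however large the market is. If every agent values every bundle at its cardinality and $m\equiv1\pmod n$, then any allocation needs $n-1$ dollars in total, and for $n\ge2$ some agent needs a dollar. So Theorem~\ref{thm:main} is tight up to a constant factor, both per agent and in total. Unlike the additive theorem of~\cite{BDNSV20}, it is an existence result, and it does not promise that the allocation is EF1 or balanced.

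In Section~\ref{s:few} we drop the largeness assumption and bound the total subsidy.

\begin{thm}\label{thm:few}
For monotone valuations, some allocation of all the items is made envy-free by a total subsidy of $O(n\log(2+m/n))$ dollars. The allocation and payments can be found in polynomial time with a valuation oracle.
\end{thm}

For instance, with polylogarithmically many items per agent the total is $O(n\log\log n)$. Theorem~\ref{thm:few} bounds only the total; a few agents may be paid far more than the average. Question~\ref{q:constant} remains open for markets that are not large.

\section{Subsidies, Prices and Large Markets}\label{s:prelim}

The agents are $I=\{1,\dots,n\}$ and the items are $J=\{1,\dots,m\}$, with $m\ge1$. Agent $i$ has a valuation $v_i:2^J\to\R$ with $v_i(\emptyset)=0$ and
\[
0\ \le\ v_i(S\cup\{g\})-v_i(S)\ \le\ 1\qquad\forall S\subseteq J,\ \forall g\in J.
\]
An \emph{allocation} $\mathcal A=(A_1,\dots,A_n)$ is a partition of $J$ into possibly empty bundles. Payments $p_1,\dots,p_n\ge0$ make it \emph{envy-free} if $v_i(A_i)+p_i\ge v_i(A_k)+p_k$ for all $i,k\in I$. We write $\|\cdot\|$ for the maximum norm and $x_+$ for $\max\{x,0\}$.

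\subsection{Repairing an Almost Envy-Free Allocation}

The \emph{envy graph} of $\mathcal A$ is the complete digraph on $I$ in which arc $(i,k)$ has weight $v_i(A_k)-v_i(A_i)$.

\begin{thm}\label{thm:HS}
\cite{HS19} Suppose no reassignment of the bundles of $\mathcal A$ increases $\sum_iv_i(A_i)$. Then $\mathcal A$ is made envy-free by paying each agent the maximum weight of a simple, possibly empty, path that starts at her in the envy graph.
\end{thm}

It will be convenient to attach prices $q_1,\dots,q_n\in\R$ to the bundles. The \emph{regret} of agent $i$ on receiving bundle $k$ is
\[
\rho(i,k)=\max_{k'}\big(v_i(A_{k'})-q_{k'}\big)-\big(v_i(A_k)-q_k\big)\ \ge\ 0.
\]

\begin{lem}\label{lem:repair}
For any allocation and any prices, some reassignment of the bundles is made envy-free by paying each agent at most $\max_kq_k-\min_kq_k+\sum_i\rho(i,i)$.
\end{lem}
\begin{proof}
Let the permutation $\pi$ maximize $\sum_iv_i(A_{\pi(i)})$. It also minimizes $\sum_i\rho(i,\pi(i))$, so this sum is at most $\sum_i\rho(i,i)$. After the reassignment, arc $(i,k)$ has weight
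\[
\rho(i,\pi(i))-\rho(i,\pi(k))+q_{\pi(k)}-q_{\pi(i)}\ \le\ \rho(i,\pi(i))+q_{\pi(k)}-q_{\pi(i)}.
\]
Along a path the prices telescope. Now apply Theorem~\ref{thm:HS}.
\end{proof}

Because the regrets are summed, we can afford a constant regret for only constantly many agents. This shapes the proof of Theorem~\ref{thm:main}. We single out two \emph{flexible} agents. For the other $n-2$ agents we build bundles that leave them almost no regret, and among which the flexible agents are nearly indifferent. The remaining items form two more bundles. We can control the prices of these two bundles, but not who wants them. So whoever wants them takes them, and the flexible agents take the bundles that are left behind.

\subsection{Which Markets Are Large}

\begin{proof}[Proof of Corollary~\ref{cor:large}, given Theorem~\ref{thm:main}]
Assume (a), and let $K=\lceil\sqrt{m/(3n^3)}\,\rceil$. An agent with $\Delta_i=0$ has the zero valuation and satisfies~\eqref{eq:large}. If $\Delta_i>0$, then $\mu_i\le\Delta_im$ gives $m\ge25n^3$, and so $n^3\le\frac15\sqrt{n^3m}$. One of any $K$ disjoint bundles has at most $m/K$ items. Hence
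\[
\MMS_i^K+3n^3K\Delta_i\ \le\ \Delta_i\Big(\frac mK+3n^3K\Big)\ \le\ \Delta_i\Big(2\sqrt3+\frac35\Big)\sqrt{n^3m}\ \le\ \mu_i,
\]
and the market is large. In case (b) we have $\mu_i\ge\delta m/n$, and in case (c) we have $\mu_i\ge v_i(J)/n$. Each of these implies (a).
\end{proof}

\section{A Continuous Extension for Three Valuations}\label{s:extension}

Our topological argument produces fractional bundles, each of which may contain many fractional items. Rounding these at random could change a value by far more than a constant. In this section we extend three monotone functions to fractional bundles so that some rounding is accurate for all three, however many items are fractional.

A \emph{fractional bundle} is a vector $y\in[0,3]^J$, where $y_g=3$ means that item $g$ is wholly present. A set $S$ is a \emph{rounding} of $y$ if
\[
\{g:y_g=3\}\ \subseteq\ S\ \subseteq\ \{g:y_g>0\}.
\]

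\begin{lem}\label{lem:extension}
Let $U$ be a compact box in a Euclidean space. Let $V:2^J\times U\to\R^3$ be continuous in its second argument, and suppose each coordinate of $V(\cdot,u)$ has marginal values in $[0,1]$ for every $u$. Then there is a continuous map $\Phi:[0,3]^J\times U\to\R^3$ such that, for every $(y,u)$, some rounding $S$ of $y$ satisfies $\|V(S,u)-\Phi(y,u)\|<3$.
\end{lem}
\begin{proof}
Let $\sigma(z)=z_1+z_2+z_3$ and $\mbs1=(1,1,1)$. We use monotonicity to control $\sigma$, and the topology of the plane $\Pi=\{z:\sigma(z)=0\}$ to control the other two dimensions.

\medskip\noindent\emph{Integer points.}
For $\omega\in\{0,1,2,3\}^J$ and $\tau\in\{0,\dots,4m\}$, let
\[
S_\tau(\omega)=\{g\in J:(3-\omega_g)m+g\le\tau\}.
\]
These sets grow by at most one item at a time, with $S_m(\omega)=\{g:\omega_g=3\}$ and $S_{3m}(\omega)=\{g:\omega_g\ge1\}$. Let $\gamma_{\omega,u}:\R\to\R^3$ take the value $V(S_\tau(\omega),u)$ at each such $\tau$, be linear in between, and have velocity $\mbs1$ outside $[0,4m]$. Every coordinate of this curve is non-decreasing. So for each $\alpha\in\R$ the curve contains exactly one point with coordinate sum $\alpha$. Call it $\Psi(\omega,u,\alpha)$. It is $1$-Lipschitz in $\alpha$.

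Suppose two such curves $\gamma,\gamma'$ are within distance $d$ at all times, and that $z=\gamma(\tau)$ and $z'=\gamma'(\tau')$ have the same sum. By symmetry assume $\tau'\le\tau$. Then $z'\le\gamma(\tau')+d\mbs1\le z+d\mbs1$ coordinatewise, and equality of the sums gives $\|z-z'\|\le2d$. It follows that $\Psi(\omega,\cdot,\cdot)$ is continuous. Moreover, changing one coordinate of $\omega$ changes each $S_\tau(\omega)$ by at most one item, and so moves $\Psi$ by at most $2$.

\medskip\noindent\emph{Filling in the cells.}
Put $\psi(\omega,u,\alpha)=\Psi(\omega,u,\alpha)-\frac\alpha3\mbs1\in\Pi$. Let $\Lambda$ be a compact interval containing every $\sigma(V(S,u))$. Divide $U\times\Lambda$ by a grid so fine that each $\psi(\omega,\cdot,\cdot)$ varies by at most $\frac14$ on each grid box. Together with the unit grid on $[0,3]^J$, this makes $[0,3]^J\times U\times\Lambda$ a cubical complex. The map $\psi$ is defined at its vertices, and the values at adjacent vertices differ by at most $2$. For a cell $Q$ let
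\[
\Omega(Q)=\{z\in\Pi:\|z-\psi(x)\|<\tfrac94\text{ for some vertex $x$ of }Q\}.
\]
We construct a continuous map $\tilde\psi$ on the complex with $\tilde\psi(Q)\subseteq\Omega(Q)$ for every $Q$.

On cells of dimension at most two, interpolate $\psi$ multilinearly. The result is within $\frac12\cdot2+\frac12\cdot2=2$ of the value at a nearest vertex. Now let $Q$ have dimension at least three, and suppose $\tilde\psi$ is defined on its proper faces. Then $\tilde\psi$ maps $\partial Q$, a sphere of dimension at least two, into one component of $\Omega(Q)$. A connected open subset of a plane has a contractible universal cover, so its homotopy groups vanish in all dimensions above one. Therefore $\tilde\psi$ extends to a map $Q\to\Omega(Q)$.

\medskip\noindent\emph{The extension.}
Define the continuous maps
\[
\alpha(y,u)=\int_1^2\sigma\big(V(\{g:y_g\ge\theta\},u)\big)\,d\theta,\qquad
\Phi(y,u)=\tilde\psi\big(y,u,\alpha(y,u)\big)+\frac{\alpha(y,u)}3\mbs1.
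\]
Fix $(y,u)$, write $\alpha=\alpha(y,u)$, and let $Q$ be the smallest cell containing $(y,u,\alpha)$. Some vertex $(\omega,u',\alpha')$ of $Q$ has $\|\tilde\psi(y,u,\alpha)-\psi(\omega,u',\alpha')\|<\frac94$. By the choice of grid,
\[
\|\Phi(y,u)-\Psi(\omega,u,\alpha)\|<\tfrac52 .
\]
By the minimality of $Q$, each $\omega_g$ is $\lfloor y_g\rfloor$ or $\lceil y_g\rceil$. So $S_m(\omega)\subseteq\{g:y_g\ge\theta\}\subseteq S_{3m}(\omega)$ for all $\theta\in[1,2]$. By monotonicity, $\gamma_{\omega,u}$ has sum $\alpha$ at some time in $[m,3m]$. Let $\tau$ be an integer nearest to that time, and let $S=S_\tau(\omega)$. Then $\|V(S,u)-\Psi(\omega,u,\alpha)\|\le\frac12$. Finally, $S$ lies between $\{g:\omega_g=3\}$ and $\{g:\omega_g\ge1\}$, so it is a rounding of $y$.
\end{proof}

\section{Interchangeable Bundles in a Large Market}\label{s:families}

For $n\le3$, Theorem~\ref{thm:main} follows from the bound of $2(n-1)$ dollars per agent in~\cite{BDNSV20}. So assume $n\ge4$. Agents $1,\dots,n-2$ are called \emph{ordinary}, and agents $n-1$ and $n$ are \emph{flexible}.

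For a tuple $\mbs S=(S_0,\dots,S_{n-2})$ of disjoint bundles, the \emph{remainder} is $D(\mbs S)=J\setminus\bigcup_jS_j$, and the \emph{excess} is
\[
e(\mbs S)=\max_{i\in I}\Big(v_i(D(\mbs S))-\max_jv_i(S_j)\Big).
\]
Thus the excess is positive exactly when some agent strictly prefers the remainder to every bundle of the tuple. This section proves the following lemma.

\begin{lem}\label{lem:families}
In a large market there are numbers $a_1,\dots,a_n$ and families of bundles $\mathcal S_0,\dots,\mathcal S_{n-2}$ with the properties below. Here $b_i(S)=v_i(S)-a_i$ is the \emph{bid} of agent $i$, and $\beta(S)=\max_{i\le n-2}b_i(S)$ is the highest ordinary bid. A bundle $S$ \emph{suits} an ordinary agent $i$ if $b_i(S)>\beta(S)-\frac1n$.
\begin{enumerate}[noitemsep,label=(\roman*)]
\item Bundles from different families are disjoint.
\item For every bundle $S$ in the families, $b_{n-1}(S)$, $b_n(S)$ and $\beta(S)$ lie in $(-3,3)$.
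\item For every ordinary agent, every family contains a bundle that suits her.
\item There are tuples $\mbs S^+,\mbs S^-\in\mathcal S_0\times\dots\times\mathcal S_{n-2}$ with $e(\mbs S^+)\ge0\ge e(\mbs S^-)$, such that $S_i^+$ and $S_i^-$ suit $i$ for every ordinary agent $i$.
\end{enumerate}
\end{lem}

\subsection{A Borsuk--Ulam Lemma with Parameters}

Let $\ell$ be an odd prime, and let $X_N$ be the join of $N+1$ copies of $\Z_\ell$. A point of $X_N$ consists of weights $x_0,\dots,x_N\ge0$ summing to one, with a label in $\Z_\ell$ for each positive weight. The group $\Z_\ell$ acts by shifting all labels. We use two standard facts.
\begin{itemize}[noitemsep]
\item The space $X_N$ is $(N-1)$-connected, and every free $\Z_\ell$-complex of dimension at most $N$ maps equivariantly into it~\cite[Chapter~6]{Mat03}.
\item An equivariant self-map of the unit sphere of an orthogonal representation of $\Z_\ell$ has the same degree, modulo $\ell$, as its restriction to the sphere of fixed points~\cite[Chapter~II]{tD87}.
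\end{itemize}

\begin{lem}\label{lem:BU}
Let $W$ be an orthogonal representation of $\Z_\ell$ of dimension $N\ge1$ with no non-zero fixed vector. Let $d\ge2$, and let
\[
F=(F',F''):X_N\times[-1,1]^d\to W\times\R^d
\]
be continuous and equivariant, where $\Z_\ell$ acts trivially on $[-1,1]^d$ and $\R^d$. If $z_iF''_i(\xi,z)\ge0$ whenever $|z_i|=1$, then $F$ has a zero.
\end{lem}
\begin{proof}
Suppose not. The unit sphere of $W$ is a free complex of dimension $N-1$, so it maps equivariantly into $X_N$. By connectivity, this map extends to a continuous map $\iota$ on the unit ball $B$ of $W$. For $z\in[-2,2]^d$, let $\bar z$ be obtained by clipping each coordinate to $[-1,1]$, and let $\eta=(\|z\|-1)_+$. Define
\[
G(w,z)=(1-\eta)\,F(\iota(w),\bar z)+\eta\,(0,z)\qquad\text{on }B\times[-2,2]^d.
\]
This map has no zero. For $\eta=0$ that is our supposition. For $\eta>0$ some $|z_i|$ exceeds $1$, and the corresponding coordinate of $G$ is non-zero with the sign of $z_i$.

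On the boundary of $B\times[-2,2]^d$, either $w$ is a unit vector or $\eta=1$. So $G$ is equivariant there, and it is the identity on the fixed points of the boundary. After radial projection we obtain an equivariant self-map of the unit sphere of $W\times\R^d$, whose degree is $1$ modulo $\ell$. But this map extends over a ball, so its degree is $0$, a contradiction.
\end{proof}

\subsection{The Test Map}

We need $n-1$ families, and $n-1$ need not be prime. So we use a larger prime number of labels, and form each bundle from a window of consecutive labels. Let $K$ satisfy~\eqref{eq:large}. By Bertrand's postulate there is a prime $\ell$ with $n^2K\le\ell\le2n^2K$. Write
\[
\ell=(n-1)r+c\quad\text{with }1\le c\le n-2,\qquad\text{and}\qquad N=(n+1)(\ell-1)<3n^3K.
\]

\medskip\noindent\emph{Windows.}
Identify item $g$ with the interval $[g-1,g]$. Given $\xi\in X_N$ and $t\in[0,m]$, cut $[0,t]$ into consecutive intervals of lengths $tx_0,\dots,tx_N$, labelled as in $\xi$. For $w\in\Z_\ell$, \emph{window} $w$ is the set of labels $\{w,\dots,w+r-1\}$. Let $s_g^w$ be the length of the part of item $g$ whose label is in this window. Define a fractional bundle $y^w$, continuous in $(\xi,t)$, by
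\[
y_g^w=3\,(2s_g^w-1)_+.
\]
A rounding of $y^w$ contains only items with $s^w_g>\frac12$. So roundings from disjoint windows are disjoint. For each $w$, the $n-1$ windows $w,w+r,\dots,w+(n-2)r$ are disjoint. They miss a block of $c$ cyclically consecutive labels, and every such block arises from some $w$.

\medskip\noindent\emph{Weights.}
Let $U=[-m-1,m+1]^{n-3}$. For $u\in U$, set $u_{n-2}=0$ and
\[
f(S,u)=\max_{i\le n-2}\big(v_i(S)-u_i\big),\qquad V(S,u)=\big(v_{n-1}(S),\,v_n(S),\,f(S,u)\big).
\]
The marginal values of $f(\cdot,u)$ lie in $[0,1]$, so Lemma~\ref{lem:extension} provides a map $\Phi$. Call $S$ \emph{admissible} for $(y,u)$ if it is a rounding of $y$ with $\|V(S,u)-\Phi(y,u)\|<3$. For ordinary agents $i$, define the continuous non-negative functions
\begin{align*}
\kappa_0(S,y,u)&=\big(3-\|V(S,u)-\Phi(y,u)\|\big)_+\ \prod_{g\in S}y_g\ \prod_{g\notin S}(3-y_g),\\
\kappa_i(S,y,u)&=\kappa_0(S,y,u)\,\big(v_i(S)-u_i-f(S,u)+\tfrac1n\big)_+,\\
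C_i(y,u)&=\textstyle\sum_{S\subseteq J}\kappa_i(S,y,u).
\end{align*}
The weight $\kappa_0$ is positive exactly on the admissible sets. An admissible set always exists, and some ordinary agent attains the maximum in $f$ on it. Hence
\begin{equation}\label{eq:positive}
\sum_{i\le n-2}C_i(y,u)>0\qquad\text{for all }(y,u).
\end{equation}
Finally, summing over all tuples $\mbs S$ of $n-1$ disjoint bundles, let
\[
E_w=\sum_{\mbs S}e(\mbs S)\prod_{j=0}^{n-2}\kappa_j\big(S_j,y^{w+jr},u\big).
\]

\medskip\noindent\emph{The map.}
Let $\Theta_w=\big(\Phi(y^w,u),C_1(y^w,u),\dots,C_{n-2}(y^w,u)\big)\in\R^{n+1}$. On $X_N\times U\times[0,m]$ define
\begin{align*}
F'&=\Big(\Theta_w-\frac1\ell\sum_{w'}\Theta_{w'}\Big)_{w\in\Z_\ell},\\
F''_i&=\sum_{w}\big(C_{n-2}(y^w,u)-C_i(y^w,u)\big)\qquad(1\le i\le n-3),\\
F''_{n-2}&=-\min_wE_w.
\end{align*}
The map $F'$ takes values in the space $W$ of $\ell$-tuples of vectors in $\R^{n+1}$ with sum zero. This space has dimension $N$, and the cyclic shift fixes only its origin. Shifting the labels permutes the windows cyclically. So $F'$ is equivariant and $F''$ is invariant.

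\subsection{The Test Map Has a Zero}

We check the sign conditions of Lemma~\ref{lem:BU} on the $(n-2)$-dimensional box $U\times[0,m]$.

\begin{clm}\label{clm:u}
For $i\le n-3$, we have $F''_i\ge0$ if $u_i=m+1$, and $F''_i\le0$ if $u_i=-m-1$.
\end{clm}
\begin{proof}
All bundle values lie in $[0,m]$. If $u_i=m+1$, then $v_i(S)-u_i\le v_{n-2}(S)-1\le f(S,u)-1$ for every $S$, so $C_i=0$. If $u_i=-m-1$, then $v_{n-2}(S)\le f(S,u)-1$ for every $S$, so $C_{n-2}=0$.
\end{proof}

The next claim is the only place where largeness is used.

\begin{clm}\label{clm:t}
We have $F''_{n-2}\le0$ if $t=0$, and $F''_{n-2}\ge0$ if $t=m$.
\end{clm}
\begin{proof}
If $t=0$, the only rounding of any $y^w$ is the empty set. The tuple of empty sets has non-negative excess, so every $E_w\ge0$.

Let $t=m$. At most $N$ items have a cut in their interior. Every other item has a single label. For a block $L$ of $c$ consecutive labels, let $J_L$ be the set of uncut items with label in $L$. There are $\lfloor\ell/c\rfloor\ge nK$ disjoint blocks. Agent $i$ values at most $K-1$ of the corresponding disjoint sets $J_L$ above $\MMS_i^K$, since $K$ such sets could be enlarged to a partition. So some block $L$ has $v_i(J_L)\le\MMS_i^K$ for all $i$.

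Choose $w$ so that the windows $w+jr$, $0\le j\le n-2$, miss exactly $L$. Take any tuple $\mbs S$ with positive weight in $E_w$. Its bundles contain every uncut item outside $J_L$. So if $\Delta_i>0$, then by~\eqref{eq:large},
\[
v_i(D(\mbs S))\ \le\ \MMS_i^K+N\Delta_i\ <\ \mu_i.
\]
The tuple and its remainder partition $J$ into $n$ bundles, and one of them is worth at least $\mu_i$ to agent $i$. Therefore $\max_jv_i(S_j)\ge v_i(D(\mbs S))$. This inequality is trivial if $\Delta_i=0$. Hence $e(\mbs S)\le0$, and $E_w\le0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:families}]
Rescale $U\times[0,m]$ to $[-1,1]^{n-2}$. By the two claims and Lemma~\ref{lem:BU}, the test map vanishes at some $(\xi,u,t)$. Since $F'=0$, the vector $\Phi(y^w,u)=(\varphi_1,\varphi_2,\varphi_3)$ and the numbers $C_i(y^w,u)$ do not depend on $w$. Since $F''=0$, these numbers do not depend on $i$ either. By~\eqref{eq:positive} they are all positive. Also $E_w=0$ for some $w$.

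For this $w$, let $\mathcal S_j$ be the family of admissible sets for $(y^{w+jr},u)$. Put $a_{n-1}=\varphi_1$, $a_n=\varphi_2$, and $a_i=u_i+\varphi_3$ for ordinary $i$, so that $\beta(S)=f(S,u)-\varphi_3$. Property (i) holds because the windows are disjoint, and (ii) restates admissibility. An admissible set suits $i$ exactly when its weight $\kappa_i$ is positive, so the positivity of every $C_i$ gives (iii). In particular, some tuple has positive weight in $E_w$. As $E_w=0$, one such tuple has non-negative excess and one has non-positive excess. This is (iv).
\end{proof}

\section{Thirty-Eight Dollars per Agent Suffice in a Large Market}\label{s:bound}

Fix the bids and families of Lemma~\ref{lem:families}, and let $\high(S)=\max_{i\in I}b_i(S)$. By property (ii), $|\high(S)|<3$ for every bundle in the families. We first fix $n-2$ bundles for the ordinary agents. We then split the other items into two bundles, and finally set the prices.

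\subsection{Fixing All but Two Bundles}

\begin{clm}\label{clm:fix}
There are bundles $H_1,\dots,H_{n-2}$ from distinct families, with $H_i$ suiting agent $i$, and bundles $S,S'$ in the remaining family, such that the set $Z=J\setminus\bigcup_iH_i$ satisfies
\[
\high(Z\setminus S)>-4\qquad\text{and}\qquad\high(Z\setminus S')<3.
\]
\end{clm}
\begin{proof}
Transform $\mbs S^+$ into $\mbs S^-$ one coordinate at a time, as follows. For $i=1,\dots,n-2$ in turn, replace coordinate $0$ by a bundle of $\mathcal S_0$ that suits $i$, and then replace coordinate $i$ by $S_i^-$. At the end, replace coordinate $0$ by $S_0^-$. In every step, the $n-2$ untouched bundles can be matched to ordinary agents whom they suit, because coordinate $0$ stands in for coordinate $i$ while the latter changes.

Some step leads from a tuple with non-negative excess to a tuple with non-positive excess. Say it replaces $S$ by $S'$, and let $H_i$ be the untouched bundle matched to $i$. The two remainders are $Z\setminus S$ and $Z\setminus S'$.

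Before the step, some agent $i$ values the remainder at least as much as each bundle of the tuple. If she is ordinary, then $b_i(Z\setminus S)\ge b_i(H_i)>-3-\frac1n$. If she is flexible, then $b_i(Z\setminus S)\ge b_i(S)>-3$. After the step, every agent values some bundle of the tuple at least as much as the remainder. So all bids for $Z\setminus S'$ are below $3$.
\end{proof}

\subsection{Splitting the Remaining Items}

For $T\subseteq Z$, let
\[
\gap(T)=\high(T)-\high(Z\setminus T).
\]
Let $\second(T)$ be the second largest, counted with multiplicity, of the $n$ numbers $\max\{b_i(T),b_i(Z\setminus T)\}$. Adding an item to $T$ raises $\gap(T)$ by an amount in $[0,2]$ and changes $\second(T)$ by at most $1$. Also $\gap(\emptyset)\le0\le\gap(Z)$. Call $T$ \emph{even} if $|\gap(T)|\le7$.

\begin{clm}\label{clm:split}
Some even set $T\subseteq Z$ has $|\second(T)|<3$.
\end{clm}
\begin{proof}
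Claim~\ref{clm:fix} gives $\gap(S)<7$ and $\gap(S')>-6$.

Starting from $S$, add items of $Z$ one by one while the gap is below $-7$. The resulting set $T_1$ is even. Both flexible agents bid more than $-3$ for it, so $\second(T_1)>-3$.

Starting from $S'$, remove items one by one while the gap is above $7$. The resulting set $T_2$ is even, and $\high(T_2)<3$. We also have $\high(Z\setminus T_2)<3$. This is Claim~\ref{clm:fix} if nothing was removed, and it follows from $\gap(T_2)>5$ otherwise. So $\second(T_2)<3$.

From any even set $T\ne T_2$ we can move one item closer to $T_2$ and remain even. If one of the two sets contains the other, any such move keeps the gap between $\gap(T)$ and $\gap(T_2)$. Otherwise, remove an item of $T\setminus T_2$ if $\gap(T)\ge0$, and add an item of $T_2\setminus T$ if $\gap(T)<0$. Walk from $T_1$ to $T_2$ in this way, and stop at the first set $T$ with $\second(T)<3$. Either $T=T_1$ or $\second(T)\ge2$, and in both cases $\second(T)>-3$.
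\end{proof}

Fix this $T$, and let $D=Z\setminus T$. Once a bundle has a price, an agent's \emph{surplus} for it is her bid minus the price.

\begin{clm}\label{clm:prices}
There are prices $q_T,q_D\in(-10,10)$ with $|q_T-q_D|\le7$, and an assignment of $T$ and $D$ to two distinct agents, with the following properties. Each of these two \emph{winners} has non-negative surplus for her bundle, and no greater surplus for the other bundle. Every other agent has non-positive surplus for both.
\end{clm}
\begin{proof}
Suppose first that the highest bids for $T$ and for $D$ are attained by two distinct agents. Make them the winners, and use the prices $\high(T)$ and $\high(D)$.

Otherwise a single agent $x$ is the unique highest bidder for both bundles. Let $\varepsilon>0$ be the minimum of $b_x(B)-b_i(B)$ over all $i\ne x$ and $B\in\{T,D\}$, attained at $(i^*,B^*)$. Use the prices $q_B=b_x(B)-\varepsilon$. Agent $x$ has surplus $\varepsilon$ for both bundles, all other surpluses are non-positive, and $i^*$ has surplus $0$ for $B^*$. Give $B^*$ to $i^*$ and the other bundle to $x$.

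In both cases $q_T-q_D=\gap(T)$. Also, two agents bid at least the lower price for one of the bundles, and at most one agent bids more than the higher price for either. So $\second(T)$ lies between the two prices, and each price is within $7$ of it.
\end{proof}

\subsection{The Total Regret Is Small}

Give $T$ and $D$ to the winners. Each ordinary agent $i$ who is not a winner receives $H_i$. There are as many ordinary winners as flexible non-winners, so the latter can receive the bundles $H_i$ of the former. This allocates all of $J$.

Price $H_i$ at $\beta(H_i)\in(-3,3)$. By Claim~\ref{clm:prices}, any two of the $n$ prices differ by less than $13$. An agent's bids differ from her values by a constant, so regrets can be computed from surpluses.

An ordinary agent has non-positive surplus for every $H_j$. If she is a winner, her regret is therefore zero. If not, she also has non-positive surplus for $T$ and $D$, while her surplus for her own bundle exceeds $-\frac1n$. So her regret is less than $\frac1n$.

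A flexible agent has surplus in $(-6,6)$ for every $H_j$. Her regret is less than $6$ if she is a winner, and less than $12$ if she is not.

The regrets thus sum to less than $1+2\cdot12=25$. Lemma~\ref{lem:repair} now gives payments of at most $13+25=38$, which proves the main theorem.

\begin{restatemain}
In a large market with monotone valuations, some allocation of all the items is made envy-free by paying each agent at most $38$ dollars. \qed
\end{restatemain}

\begin{rem}
If $n-1$ is an odd prime, we may instead take $\ell=n-1$ and $r=1$. No label is missed, so the remainder in Claim~\ref{clm:t} has at most $N<n^2$ items. For such $n$, the conclusion holds whenever $\mu_i\ge n^2\Delta_i$ for all $i$.
\end{rem}

\section{Bounding the Total Subsidy When Items Are Few}\label{s:few}

We now allow any monotone instance. The algorithm of~\cite{DMS26} may spend about $n$ dollars each time it halves the number of unallocated items, once this number is below $n$. We stop it early. A few bundles are kept empty throughout, and their owners are compensated entirely in money. Because these bundles are identical, they can absorb the last items cheaply.

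\begin{lem}\label{lem:absorb}
Let a partial allocation with bundles $B_1,\dots,B_n$ be envy-free when payment $p_j\ge0$ is attached to $B_j$. Designate a non-empty collection of empty bundles as \emph{reserved}, and add at most one item to each of them. Then some assignment of the new bundles is envy-free with payments $p'_j\in[p_j,p_j+2]$.
\end{lem}
\begin{proof}
Let $u_i$ be the original utility of agent $i$, including her payment. By Theorem~\ref{thm:HS}, the new bundles have an envy-free assignment with some payments, which we write as $p_j-q_j$. The reserved bundles all had the same original payment, and each is now worth between $0$ and $1$ to every agent. So their numbers $q_j$ differ by at most $1$. Shift all the $q_j$ equally so that these lie in $[0,1]$. The sets $Y^+=\{j:q_j>1\}$ and $Y^-=\{j:q_j<-1\}$ then contain only unchanged bundles.

An original owner $i$ of a bundle outside $Y^+$ now has utility at least $u_i-1$, as she does not envy that bundle. A new owner $i$ of a bundle in $Y^+$ has utility below $u_i-1$. So the same agents hold $Y^+$ in both assignments. Likewise, an original owner $i$ of a bundle in $Y^-$ now has utility above $u_i+1$, which no bundle outside $Y^-$ offers her. So the same agents hold $Y^-$ in both assignments.

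Restore the original assignment on $Y^+\cup Y^-$, and clip every $q_j$ to $[-1,1]$. An owner $i$ in $Y^-$ has utility $u_i+1$, and no bundle offers her more. Every other agent $i$ has utility at least $u_i-1$ and has lost nothing in this step. Only the bundles in $Y^+$ have become more attractive, and they offer her at most $u_i-1$. So there is no envy. Take $p'_j=p_j-q_j+1$.
\end{proof}

To reach the situation of Lemma~\ref{lem:absorb}, we use the following selection lemma. It is Lemma~2 of~\cite{DMS26} with unit weights, together with the easy case treated in Section~4.2 of that paper.

\begin{lem}\label{lem:select}
\cite{DMS26} Let $R$ be a non-empty set of at most $n$ \emph{roots}, and let there be $k\ge1$ items. Suppose a linear order on $R$ is given for each pair of a root and an item. In polynomial time one can find $b\ge1$, distinct roots $x_1,\dots,x_b$ and distinct items $g_1,\dots,g_b$ with the following property. Put $x_{b+1}=x_1$, and call a root \emph{skipped} if, for some $t$, it precedes $x_{t+1}$ in the order for $(x_t,g_t)$. Then no $x_t$ is skipped, at most $4bn/k$ roots are skipped, and no root is skipped if $k\ge n$.
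\end{lem}

Let $s=\lceil m/n\rceil$. If $s>n/2$, the total of $O(n\log n)$ from~\cite{DMS26} is already $O(n\log 2s)$. So assume $s\le n/2$, and reserve $h=\lfloor n/(2s)\rfloor$ bundles. Then $1\le h\le n/2$ and $n/h\le4s$.

\begin{lem}\label{lem:partial}
In polynomial time one can find an envy-free partial allocation with payments in which the $h$ reserved bundles are empty, at most $h$ items are unallocated, and the payments on the unreserved bundles sum to at most $P=6n+4n\ln(4s)$.
\end{lem}
\begin{proof}
Start with empty bundles and zero payments. While $k>h$ items are unallocated, perform the round below. It is the round of~\cite[Section~4]{DMS26}, except that reserved bundles are never roots. We repeat the short verification.

If every unreserved payment is below $1$, add $1$ to all payments. The roots are the unreserved bundles with payment at least $1$. For each root $x$ and unallocated item $g$, the \emph{offer} $(x,g)$ is the bundle $B_x\cup\{g\}$ with payment $p_x-1$. Form a digraph on the bundles and offers, with an arc from each bundle to every node. The length of an arc is the utility that the owner of its tail would lose by switching to its head. Lengths are non-negative, and the arc from $x$ to $(x,g)$ has length at most $1$.

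For each offer, order the roots by their distance to it, breaking ties by index. Apply Lemma~\ref{lem:select}, and let $R'$ be the set of unskipped roots. Raise the payment at each node by the smaller of $1$ and its distance from $R'$. By the triangle inequality, no owner now prefers another node to her own bundle.

For each $t$, take a shortest path from $x_{t+1}$ to $(x_t,g_t)$. The root $x_{t+1}$ comes first among $R'$ in the order for this offer, and $x_t\in R'$. So the path has length at most $1$, and this length equals the raise at its end. As there is no raise at its start, every owner on the path is now indifferent between her bundle and the next node. These paths are disjoint. Indeed, if two of them met, the starting root nearer to the meeting point, with ties broken by index, would precede the other in the orders for both offers. Move every owner on these paths one step forward. This frees exactly $x_1,\dots,x_b$, which are replaced by the chosen offers. The outcome is envy-free, has non-negative payments, and allocates $b$ more items.

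In this exchange, the payment on an unskipped root does not rise, the payment on a skipped root rises by at most $1$, and every other unreserved payment ends below $2$. So each unreserved payment is always less than $2$ plus the number of times its bundle has been skipped. In every round but the last, $b/k\le\ln\frac{k}{k-b}$ and $k-b>h$. In the last round, $b/k\le1$. Summing over the rounds with $k<n$, there are at most $4n(1+\ln(n/h))$ skips. The bound follows. There are at most $m$ rounds, and each takes polynomial time.
\end{proof}

It remains to account for the reserved bundles. The owner of an unreserved bundle $B_j$ does not envy them, so each reserved payment is at most $|B_j|+p_j$. Averaging over the $n-h\ge n/2$ unreserved bundles, the reserved payments sum to at most
\[
h\cdot\frac{2(m+P)}n\ \le\ \frac{m+P}s\ \le\ n+P.
\]
Now put the unallocated items into distinct reserved bundles and apply Lemma~\ref{lem:absorb}, whose proof needs only a maximum-weight matching and path computations. The total subsidy is at most $2P+3n=n\,(15+8\ln(4s))$. This gives the second theorem.

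\begin{restatefew}
For monotone valuations, some allocation of all the items is made envy-free by a total subsidy of $O(n\log(2+m/n))$ dollars. The allocation and payments can be found in polynomial time with a valuation oracle. \qed
\end{restatefew}

\begin{thebibliography}{99}
\small

\bibitem{Alon87} N.~Alon. Splitting necklaces. \emph{Advances in Mathematics}, 63(3):247--253, 1987.

\bibitem{BFD26} \emph{Balanced fair division}. arXiv:2612.29275.

\bibitem{BKNS22} S.~Barman, A.~Krishna, Y.~Narahari, and S.~Sadhukhan. Achieving envy-freeness with limited subsidies under dichotomous valuations. In \emph{IJCAI}, pages 60--66, 2022.

\bibitem{BHPV23} G.~Benad\`e, D.~Halpern, A.~Psomas, and P.~Verma. On the existence of envy-free allocations beyond additive valuations. arXiv:2307.09648.

\bibitem{BDNSV20} J.~Brustle, J.~Dippel, V.~V. Narayan, M.~Suzuki, and A.~Vetta. One dollar each eliminates envy. In \emph{EC}, pages 23--39, 2020. arXiv:1912.02797.

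\bibitem{Bud11} E.~Budish. The combinatorial assignment problem: Approximate competitive equilibrium from equal incomes. \emph{Journal of Political Economy}, 119(6):1061--1103, 2011.

\bibitem{tD87} T.~tom Dieck. \emph{Transformation Groups}. De Gruyter, 1987.

\bibitem{DF25} M.~Dupr\'e la Tour and K.~Fujii. Discrepancy and fair division for non-additive valuations. arXiv:2509.16802.

\bibitem{DMS26} M.~Dupr\'e la Tour, S.~Mackenzie, and M.~Suzuki. Logarithmic subsidies suffice for envy-freeness with monotone valuations. arXiv:2612.40813.

\bibitem{DS26} M.~Dupr\'e la Tour and M.~Suzuki. Subquadratic subsidies for nonnegative or nonpositive valuations. arXiv:2609.08272.

\bibitem{GIK24} H.~Goko, A.~Igarashi, Y.~Kawase, K.~Makino, H.~Sumita, A.~Tamura, Y.~Yokoi, and M.~Yokoo. A fair and truthful mechanism with limited subsidy. \emph{Games and Economic Behavior}, 144:49--70, 2024.

\bibitem{HS19} D.~Halpern and N.~Shah. Fair division with subsidy. In \emph{SAGT}, pages 374--389, 2019.

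\bibitem{HMMS25} A.~Hollender, P.~Manurangsi, R.~Meka, and W.~Suksompong. Discrepancy beyond additive functions with applications to fair division. arXiv:2509.09252.

\bibitem{JPZ21} D.~Joji\'c, G.~Panina, and R.~\v{Z}ivaljevi\'c. Splitting necklaces, with constraints. \emph{SIAM Journal on Discrete Mathematics}, 35(2):1268--1286, 2021.

\bibitem{KMSTY24} Y.~Kawase, K.~Makino, H.~Sumita, A.~Tamura, and M.~Yokoo. Towards optimal subsidy bounds for envy-freeable allocations. In \emph{AAAI}, pages 9824--9831, 2024.

\bibitem{LSSX25} B.~Li, A.~Sun, M.~Suzuki, and S.~Xing. On the subsidy of envy-free orientations in graphs. arXiv:2502.13671.

\bibitem{LMS26} X.~Lu, S.~Mackenzie, and M.~Suzuki. Optimal subsidy bounds for goods and chores: One dollar each suffices. arXiv:2607.10089.

\bibitem{Man26} P.~Manurangsi. Envy-free allocations for random non-additive valuations. arXiv:2610.34434.

\bibitem{MS18} P.~Manurangsi and W.~Suksompong. When do envy-free allocations exist? arXiv:1811.01630.

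\bibitem{Mas87} E.~Maskin. On the fair allocation of indivisible goods. In G.~Feiwel, editor, \emph{Arrow and the Foundations of the Theory of Economic Policy}, pages 341--349. Macmillan, 1987.

\bibitem{Mat03} J.~Matou\v{s}ek. \emph{Using the Borsuk--Ulam Theorem}. Springer, 2003.

\bibitem{Wu26} Z.~Wu. Asymptotic subsidies for envy-free allocation. arXiv:2610.10272.

\end{thebibliography}
\end{document}
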